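# Interacting fermions can be learned faster than free fermions with linear optics

Claude

*Autonomous unpublished manuscript*

## Abstract

Heisenberg-limited protocols for learning Hubbard Hamiltonians are built from Gaussian states, fermionic linear optics and occupation measurements. We show that this toolkit is polynomially suboptimal, and that the shortfall disappears when the unknown Hamiltonian interacts. With unrestricted control, learning every coefficient to root-mean-square error $\varepsilon$ on a graph of maximum degree $\Delta$ takes evolution time $\Theta(\sqrt\Delta/\varepsilon)$, independent of system size. For free fermions on large expander graphs, every Gaussian protocol needs time $\Omega(\Delta^{3/4}/(\varepsilon\ln^2\Delta))$, even if it is noiseless, fully adaptive and has unlimited ancillae. If the modes lose and gain particles at a rate that is a small constant multiple of $\varepsilon$, the Gaussian cost on every regular graph is $\Theta(\Delta/\varepsilon)$, a quadratic gap. In contrast, if a single site has a nonzero interaction, a Gaussian protocol attains the unrestricted optimum for all sufficiently small $\varepsilon$. The exact noiseless exponent for free fermions, which lies between $3/4$ and $1$, remains open.

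## I. Introduction

In Hamiltonian learning, one reconstructs the generator of a quantum system's dynamics from experiments that use the dynamics as a black box. The principal cost is the total evolution time $T$. The Heisenberg limit $T=\mathcal O(1/\varepsilon)$ has been reached for qubits [1–4], bosons [5] and fermions [6, 7]. Once this scaling is available, the question becomes what prefactor it carries and which controls are needed to minimize it.

For fermions there is a natural set of controls. Mirani and Hayden [7] learned Hubbard Hamiltonians with complex hopping amplitudes using Gaussian states, fermionic linear optics (FLO), occupation measurements and ancillary modes. Their evolution time is independent of system size, and their graph coloring makes it $\mathcal O(\Delta^2/\varepsilon)$ at degree $\Delta$. Christensen and Zhao [8] used the same controls to learn Gaussian unitaries with Heisenberg scaling. One might expect Gaussian controls to be optimal at least for free fermions, where the whole problem is Gaussian.

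Existing lower bounds do not test this expectation. Those for learning many Hamiltonian parameters allow arbitrary gates [9–11]. For fermionic Gaussian states, Rubin [12] showed that single-copy measurements fall polynomially short of the collective optimum [13]. That result restricts quantum memory, whereas an FLO protocol can store many outputs and interfere them. Bounds against collective Gaussian measurements are known for bosons, and Chen, Gong, Ye and Zhang [14] describe the fermionic counterpart as largely unexplored.

In this work we prove a polynomial separation between adaptive Gaussian protocols and unrestricted protocols for the learning task of Ref. [7]. To our knowledge, it is the first lower bound for this task that comes from Gaussianity alone. We then show that the unknown interaction can supply the missing resource.

The proof rests on a budget for the mixedness of a Gaussian state. Noise creates mixedness at a bounded rate, and any occupation measurement that is sensitive to the Hamiltonian consumes some. This bounds the trace of the Fisher information, in the spirit of the Gill–Massar inequality [15]. The bound diverges as the noise vanishes. For noiseless protocols we therefore introduce noise only in the analysis, and show that a heavily blurred copy of the Hamiltonian already predicts most of the measurement record.

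Section II A states the results. Sections II B to II D develop the lower bounds, starting from a single measurement. Sections II E and II F give the upper bounds, and Section III discusses what remains open. Appendices A to C contain the supporting estimates.

## II. Results

### A. Model and statement of results

Fix a graph with $N$ vertices, edge set $E$ and maximum degree $\Delta\ge1$. The Hubbard Hamiltonian is

$$
H=\sum_{\{i<j\}\in E,\ \sigma}\big(h_{ij\sigma}a^\dagger_{i\sigma}a_{j\sigma}+\text{h.c.}\big)+\sum_{i,\sigma}\omega_{i\sigma}n_{i\sigma}+\sum_i\xi_i\,n_{i\uparrow}n_{i\downarrow}. \tag{1}
$$

Its parameters $\operatorname{Re}h_{ij\sigma}$, $\operatorname{Im}h_{ij\sigma}$, $\omega_{i\sigma}$ and $\xi_i$ lie in $[-1,1]$. We call $H$ *free* if every $\xi_i$ vanishes. Each mode has two Majorana operators, defined by $a=(c+ic')/2$. A *query* evolves the system for a chosen time under

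$$
\dot\rho=-i[H,\rho]+\frac\gamma2\sum_j(c_j\rho c_j-\rho), \tag{2}
$$

where the sum runs over all Majorana operators of the system. The case $\gamma=0$ is the setting of Ref. [7]. For $\gamma>0$, each system mode loses and gains particles at rate $\gamma$. Ancillae and controls are always noiseless.

A *Gaussian protocol* starts from the vacuum of the system and any finite number of ancillary modes. It performs finitely many steps, each of which is one of the following:

1. an FLO unitary on all the modes;
2. a projective measurement of the occupation of one mode;
3. a query.

Each step may depend arbitrarily on earlier outcomes and on private randomness. A *general protocol* may also apply any parity-preserving unitary. A protocol has *time* $T$ if its query durations sum to at most $T$ on every run. It *learns a class to error* $\varepsilon$ if, for every $H$ in the class, it estimates each parameter with root-mean-square (RMS) error at most $\varepsilon$.

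Below, $c$ and $C$ denote positive absolute constants, and logarithms are natural.

**Theorem 1 (free fermions without noise).** *Let the graph be $\Delta$-regular with $\Delta\ge3$. Suppose all adjacency eigenvalues except the largest have absolute value at most $\lambda$, and put $\mu=\lambda+4\Delta/\ln N$. For $\gamma=0$ and $\varepsilon\le1/4$, every Gaussian protocol that learns the free Hamiltonians to error $\varepsilon$ has*

$$
T\ge\frac{c\,\Delta}{\varepsilon\sqrt\mu\,\ln^2\Delta}.
$$

By Friedman's theorem [16], for each $\Delta\ge3$ a random $\Delta$-regular graph has $\lambda\le2\sqrt\Delta$ with probability tending to one as $N\to\infty$. For such graphs with $\ln N\ge4\sqrt\Delta$, the bound is $\Omega(\Delta^{3/4}/(\varepsilon\ln^2\Delta))$.

**Theorem 2 (free fermions with noise).** *On any graph, for $\gamma>0$ and $\varepsilon\le1/5$, every Gaussian protocol that learns the free Hamiltonians to error $\varepsilon$ has*

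$$
T\ge\frac{|E|}{2N}\,\frac{\gamma}{\varepsilon^2}.
$$

**Theorem 3 (general control).** *On any graph and for any $\gamma\ge0$, a general protocol learns all Hamiltonians (1) to error $\varepsilon$ in time*

$$
T\le C\left(\frac{\sqrt\Delta}{\varepsilon}+\frac{\gamma}{\varepsilon^2}\right).
$$

*For $\varepsilon\le1/4$, every general protocol needs $T\ge c\sqrt\Delta/\varepsilon$, even if the $\xi_i$ are fixed and known.*

**Theorem 4 (Gaussian control).** *There is an absolute constant $c_0>0$ such that the following hold on any graph when $\gamma=\kappa\varepsilon$, with $\kappa\in[0,c_0]$ fixed.*

1. *A Gaussian protocol learns all Hamiltonians (1) to error $\varepsilon$ in time $C\Delta/\varepsilon$.*
2. *Fix $\xi_*>0$. For all sufficiently small $\varepsilon$, a Gaussian protocol learns the Hamiltonians with $\max_i|\xi_i|\ge\xi_*$ to error $\varepsilon$ in time $C\sqrt\Delta/\varepsilon$. The threshold on $\varepsilon$ may depend on the graph, $\kappa$ and $\xi_*$.*

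The table gives the resulting order of the optimal $\varepsilon T$ as $\varepsilon\to0$, in the worst case over graphs of maximum degree $\Delta$.

| | Gaussian control, free | Gaussian control, interacting | General control |
|---|---|---|---|
| $\gamma=0$ | between $\Delta^{3/4}/\ln^2\Delta$ and $\Delta$ | $\sqrt\Delta$ | $\sqrt\Delta$ |
| $\gamma=c_0\varepsilon$ | $\Delta$ | $\sqrt\Delta$ | $\sqrt\Delta$ |

### B. Measuring a single mode

For Theorems 1 and 2 we take $h_{ij\uparrow}=ix_{ij}$ with $x\in[-1,1]^E$, and set all other parameters to zero. We identify $x$ with a real antisymmetric $N\times N$ matrix. The spin-down modes then serve as ancillae. Their noise is a known Gaussian channel, which we absorb into the protocol. Both proofs average over a prior on $x$, so we may fix the protocol's private randomness.

We use the following standard facts [17]. A Gaussian state is determined by its covariance matrix $\Gamma_{jl}=\frac i2\langle[c_j,c_l]\rangle$, a real antisymmetric contraction. It is pure exactly when $\Gamma$ is orthogonal, and it always has a Gaussian purification. Measuring $ic_1c_2$ gives $z=\pm1$ with probability $(1+zf)/2$, where $f=\Gamma_{12}$. The resulting state is Gaussian, and for $j,l\notin\{1,2\}$,

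$$
\Gamma'_{jl}=\Gamma_{jl}+\frac{z\,(\Gamma_{1l}\Gamma_{2j}-\Gamma_{1j}\Gamma_{2l})}{1+zf}. \tag{3}
$$

A query of duration $t$ preserves Gaussianity and acts by

$$
\Gamma\mapsto(rO\oplus1)\,\Gamma\,(rO\oplus1)^{\mathsf T}, \tag{4}
$$

where $O=e^{tx}\otimes 1_2$ acts on the $2N$ spin-up Majorana operators and $r=e^{-\gamma t}$. This channel is the FLO unitary for $O$, followed by an application of each $c_j$ independently with probability $(1-r)/2$.

Define the *mixedness matrix* $\Theta=1-\Gamma^{\mathsf T}\Gamma\succeq0$ of the state conditioned on the outcomes so far. Its trace starts at zero and is unchanged by FLO unitaries. The map (4) rescales $2N$ rows and $2N$ columns, each of norm at most one. It therefore increases $\operatorname{Tr}\Theta$ by at most $4N(1-r^2)$.

For a measurement of $ic_1c_2$, put

$$
w=\sqrt{\Theta_{11}\Theta_{22}-\Theta_{12}^2},\qquad v=\frac{w^2}{1-f^2}.
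$$

Since $\Theta_{11},\Theta_{22}\le1-f^2$, we have $w\le1-f^2$. Measurements with $|f|=1$ leave the state unchanged, and we omit them from all sums.

**Lemma 1.** *Let $Y_z$ be the change in $\operatorname{Tr}\Theta$ when the outcome is $z$. Then $\mathbb E\,Y=-2v$, $\ \mathbb E\,Y^2\le16v$ and $|Y_z|\le8$.*

*Proof.* Take a Gaussian purification, with orthogonal covariance matrix

$$
\begin{pmatrix}\Gamma&S\\-S^{\mathsf T}&\Gamma_{\rm env}\end{pmatrix}.
$$

Then $SS^{\mathsf T}=\Theta$ and $\operatorname{Tr}\Theta=\operatorname{Tr}1_{\rm env}-\|\Gamma_{\rm env}\|_F^2$. Both identities also hold after the measurement, since the joint state remains pure.

Let $a,b$ be the first two rows of $S$. By (3), $\Gamma_{\rm env}$ changes by

$$
\Xi_z=\frac{z\,(ba^{\mathsf T}-ab^{\mathsf T})}{1+zf}.
$$

This matrix has mean zero and rank at most two, with both singular values equal to $w/(1+zf)$. Hence $\mathbb EY=-\mathbb E\|\Xi\|_F^2=-2v$. Also,

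$$
|Y_z|=|\langle\Xi_z,\Gamma_{\rm env}+\Gamma'_{\rm env}\rangle|\le2\|\Xi_z\|_1=\frac{4w}{1+zf}.
$$

The remaining two claims follow from this and $w\le1-f^2$. ∎

The same matrix $\Theta$ controls how strongly the state depends on $x$. Fix a history of outcomes with positive probability. Suppose that its queries act as in (4) with $r_k<1$, and let

$$
\mathcal C=\bigoplus_k\,(r_kO_k^{\mathsf T}\oplus r_kO_k).
$$

**Lemma 2.** *Whether a history has positive probability does not depend on the $O_k$ or on the $r_k\in[0,1)$. For each such history there is an orthogonal matrix $\begin{pmatrix}K_0&K_1\\K_2&K\end{pmatrix}$, independent of $\mathcal C$, with*

$$
\Gamma=K_0+K_1\mathcal C(1-K\mathcal C)^{-1}K_2. \tag{5}
$$

*With $W=(1-K\mathcal C)^{-1}K_2$ and $W'=(1-K^{\mathsf T}\mathcal C^{\mathsf T})^{-1}K_1^{\mathsf T}$,*

$$
\Theta=W^{\mathsf T}(1-\mathcal C^{\mathsf T}\mathcal C)W=W'^{\mathsf T}(1-\mathcal C\mathcal C^{\mathsf T})W'. \tag{6}
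$$

*Proof.* For $r<1$, the channel (4) applies every monomial in the $2N$ Majorana operators with positive probability. It therefore lies between two positive multiples of the $r=0$ channel in the completely positive order. That channel is independent of $O$, which proves the first claim.

Equation (5) says that closing the loop $p=\mathcal Cq$ in an orthogonal map $(a,p)\mapsto(b,q)$ gives $b=\Gamma a$. We construct this map by induction. Initially $\Gamma$ is orthogonal and there is no loop.

An FLO unitary rotates $a$ and $b$. A query cuts the system components of $a$ and $b$ and routes them through two new loop elements, $rO^{\mathsf T}$ and $rO$. This only adjoins identity blocks and permutes coordinates.

For a measurement, let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Imposing $(a_1,a_2)^{\mathsf T}=zJ(b_1,b_2)^{\mathsf T}$ in $b=\Gamma a$ and eliminating these coordinates gives exactly (3). We may perform this elimination in the open map, because $K_0$ is the covariance at $\mathcal C=0$ and the first claim gives $1+z(K_0)_{12}>0$. The result is orthogonal, since the eliminated inputs and outputs have equal norms. We then adjoin the block $zJ$ for the measured mode.

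Finally, in the closed loop $q=Wa$ and $|a|^2+|\mathcal Cq|^2=|\Gamma a|^2+|q|^2$. This is the first identity in (6). The second follows by transposing (5), since $\Gamma\Gamma^{\mathsf T}=\Gamma^{\mathsf T}\Gamma$. ∎

Rotating the pair $(c_1,c_2)$ by an element of $SO(2)$ changes neither $f$ nor $w$. When estimating at a fixed $x$, we may therefore assume that $\Theta_{12}=0$ there, so that

$$
\sqrt{\Theta_{11}\Theta_{22}}=w. \tag{7}
$$

### C. Learning free fermions with noise

We now prove Theorem 2. Differentiating (5) in a direction $g\in\mathbb R^E$ gives $\partial_g\Gamma=W'^{\mathsf T}(\partial_g\mathcal C)W$. Each block of $\partial_g\mathcal C$ has norm at most

$$
t e^{-\gamma t}\|g\|\le\frac{1-e^{-2\gamma t}}{2\gamma}\,\|g\|.
$$

Singular values of a real antisymmetric matrix come in pairs, so $\|g\|$ is at most the Euclidean norm of $g\in\mathbb R^E$. The Cauchy–Schwarz inequality with (6) and (7) now gives $|\nabla f|\le w/(2\gamma)$.

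The queries increase $\operatorname{Tr}\Theta$ by at most $8N\gamma T$ in total. Since $\operatorname{Tr}\Theta\ge0$ at the end, Lemma 1 gives $\mathbb E\sum_kv_k\le4N\gamma T$, where $k$ indexes the measurements. By the chain rule, the Fisher information matrix $\mathcal I$ of the whole record satisfies

$$
\operatorname{Tr}\mathcal I(x)=\mathbb E\sum_k\frac{|\nabla f_k|^2}{1-f_k^2}\le\frac{NT}{\gamma}. \tag{8}
$$

The right side counts sites, while the unknowns live on edges.

Give the $x_e$ independent priors with density $\cos^2(\pi x_e/2)$ on $[-1,1]$. Each has Fisher information $\pi^2$, so the van Trees inequality [18] states that

$$
\mathbb E(\hat x_e-x_e)^2\ge\frac1{\mathbb E\,\mathcal I_{ee}+\pi^2}.
$$

Error $\varepsilon\le1/5$ therefore requires $\mathbb E\,\mathcal I_{ee}\ge1/(2\varepsilon^2)$ for every edge. Summing over edges and using (8) proves Theorem 2. ∎

### D. Learning free fermions without noise

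To prove Theorem 1, we bound from both sides the information that the measurement record adds to a blurred copy of $x$. Set

$$
\eta=4\varepsilon,\qquad\nu=2\eta,\qquad\theta=\frac1{4\nu\sqrt\mu},\qquad\gamma=\frac{2\ln(32\Delta^4)}{\theta}. \tag{9}
$$

In this section and Appendix A, $\gamma$ is an auxiliary parameter. The actual experiment has no noise. Any graph with an edge has an adjacency eigenvalue at most $-1$, so $\lambda\ge1$ and $\gamma\ge\eta$.

#### 1. The information required

Draw $x$ uniformly from $\{\pm\eta\}^E$. By Chebyshev's inequality, the protocol gets an expected fraction of at most $1/16$ of the signs wrong.

Replace each query of duration $t$ by $\lfloor t/\tau\rfloor$ steps, each applying

$$
O=(1+\tau x/2)(1-\tau x/2)^{-1}\otimes1_2.
$$

As $\tau\to0$, the distribution of the record converges to the original one. Fix $\tau<1/\gamma$ small enough that the expected fraction of wrong signs is at most $1/10$. Let $s$ be the record and $p_x$ its distribution.

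The signs are independent, so Fano's inequality applied to each sign gives $I(x;s)\ge0.36|E|$. Let $y=x+g$, where $g$ has i.i.d. $\mathcal N(0,\nu^2)$ entries and is independent of $(x,s)$. Then $I(x;y)\le|E|\eta^2/(2\nu^2)=|E|/8$, and therefore

$$
I(x;s\mid y)\ge\frac{|E|}5=\frac{N\Delta}{10}. \tag{10}
$$

#### 2. A noisy comparison

Let $q_x$ be the distribution of the record when each step applies $rO$ instead, with

$$
r=\frac{1-\gamma\tau/2}{1+\gamma\tau/2}.
$$

From now on, $\Gamma,\Theta,f,w,v$ refer to this comparison model, evaluated along the actual record. Put $L=N\gamma T$.

No Majorana error occurs with probability at least $((1+r)/2)^{2NT/\tau}\ge e^{-L}$. Hence $q_x(s)\ge e^{-L}p_x(s)$ for all $s$. Let $D_k$ be the relative entropy of the conditional law of the $k$th outcome under $p_x$ with respect to that under $q_x$. The chain rule gives

$$
\mathbb E_{p_x}\sum_kD_k\le L. \tag{11}
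$$

We use the variational inequality $\mathbb E_p\phi\le D(p\|q)+\ln\mathbb E_qe^\phi$. Since $e^u\le1+u+u^2$ for $|u|\le1$, it implies

$$
\mathbb E_p\phi\le D(p\|q)+\mathbb E_q\phi+\mathbb E_q\phi^2\qquad\text{whenever }|\phi|\le1. \tag{12}
$$

Taking $\phi=Y/16$ and applying Lemma 1, the mean change of $\operatorname{Tr}\Theta$ at measurement $k$ under $p_x$ is at most $16D_k-v_k$. The queries add at most $8L$ in total, because $1-r^2\le2\gamma\tau$. Thus the mixedness budget also holds along the noiseless record:

$$
\mathbb E_{p_x}\sum_kv_k\le24L. \tag{13}
$$

#### 3. Predicting the record

The next lemma, proved in Appendix A, is the only place where expansion is used.

**Lemma 3.** *For each history followed by a measurement, there is a function $\hat f:\mathbb R^E\to(-1,1)$, depending only on that history, such that for all $x\in\{\pm\eta\}^E$, $y\in\mathbb R^E$ and $z=\pm1$,*

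$$
\mathbb E_g\big(\hat f(x+g)-f(x)\big)^2\le3w(x)^2,\qquad
\left|\ln\frac{1+zf(x)}{1+z\hat f(y)}\right|\le\ell:=\ln(7\Delta^2).
$$

Given $y$, predict the next outcome with probabilities $\hat q_z=(1+z\hat f(y))/2$. The omitted measurements with $|f|=1$ can be predicted exactly, since by Lemma 2 their outcomes do not depend on $x$.

At measurement $k$, let $p_z$ and $q_z$ be the actual and comparison probabilities. Put

$$
u_z=\ln\frac{q_z}{\hat q_z},\qquad\chi=\sum_z\frac{(q_z-\hat q_z)^2}{q_z}=\frac{(\hat f-f)^2}{1-f^2}.
$$

Since $|u_z|\le\ell$, we have

$$
|u_z|\le(1+\ell)|1-e^{-u_z}|\le2\ell\,\frac{|q_z-\hat q_z|}{q_z}.
$$

It follows that $\mathbb E_qu^2\le4\ell^2\chi$ and $\mathbb E_qu\le\sum_z(q_z-\hat q_z)u_z\le2\ell\chi$. Applying (12) with $\phi=u/\ell$ gives

$$
D(p\|\hat q)=D_k+\mathbb E_pu\le2\ell D_k+6\ell\chi.
$$

The blur $g$ is independent of $x$ and of the history, however adaptive the protocol is. Lemma 3 therefore gives $\mathbb E_g\chi\le3v_k$.

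Conditional mutual information is at most the expected relative entropy to any predictor that depends only on $y$. Summing over $k$ and using (11) and (13),

$$
I(x;s\mid y)\le2\ell L+18\ell\cdot24L=434\,\ell N\gamma T.
$$

Comparison with (10) yields $T\ge\Delta/(4340\,\ell\gamma)$. By (9), $\gamma=64\varepsilon\sqrt\mu\ln(32\Delta^4)$. This proves Theorem 1. ∎

### E. Learning with non-Gaussian control

We next prove the upper bound in Theorem 3. The lower bound is in Appendix C. The upper bound must be free of even logarithmic dependence on $N$, since the graphs used after Theorem 1 are very large.

The protocol adapts Jordan's gradient estimation [19]. A register holds a superposition of covariance matrices $X$. The black box writes the energy of the corresponding Gaussian state into its phase, and a momentum measurement reads off the gradient of that energy.

#### 1. Writing the energy into a phase

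Let $X$ be a real antisymmetric $4N\times4N$ matrix with $\|X\|\le1/2$. Write

$$
S(X)=\sqrt{1+iX}=\alpha-i\beta,
$$

with $\alpha$ real symmetric and $\beta$ real antisymmetric. These matrices commute, and they satisfy $\alpha^2-\beta^2=1$ and $-2\alpha\beta=X$.

Pair each system Majorana operator $c_j$ with an ancillary one $d_j$, and let $|\Omega\rangle$ be the state with $ic_jd_j=1$ for all $j$. Let $U_X$ be the FLO unitary of the orthogonal matrix $\begin{pmatrix}\alpha&\beta\\\beta&\alpha\end{pmatrix}$. Since $d_l|\Omega\rangle=-ic_l|\Omega\rangle$,

$$
U_X^\dagger c_jU_X|\Omega\rangle=\sum_lS(X)_{jl}\,c_l|\Omega\rangle. \tag{14}
$$

The vectors $c_l|\Omega\rangle$ are orthonormal, so $U_X|\Omega\rangle$ has system covariance $X$. Let $\mathcal E(X)$ be its energy.

Repeat the following cycle $m$ times: prepare $|\Omega\rangle$, apply $U_X$ controlled on the register, query for time $T/m$, apply the controlled $U_X^\dagger$, and discard the modes. By (2), (14) and $\operatorname{Tr}S(X)^2=4N$, one cycle multiplies the $(X,X')$ entry of the register's density matrix by

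$$
1-\frac Tm\Big[i\big(\mathcal E(X)-\mathcal E(X')\big)+\frac\gamma4\|S(X)-S(X')\|_F^2\Big]+\mathcal O(m^{-2}).
$$

As $m\to\infty$, an initial wavefunction $\psi$ therefore becomes a mixture of the states

$$
\psi(X)\,e^{-iT\mathcal E(X)+i\operatorname{Tr}ZS(X)}. \tag{15}
$$

Here $Z$ is a centered Gaussian Hermitian matrix with $\mathbb E(\operatorname{Tr}ZA)^2=\gamma T\|A\|_F^2/2$ for every Hermitian $A$.

#### 2. Reading the gradient

Let the variable entries $X_e$ be indexed by the edges of a *probe graph* of maximum degree $d$ on the Majorana operators. Appendix B proves the following.

**Lemma 4.** *There is a real, normalized, Lipschitz function $\psi$ of these entries, supported on $\|X\|\le1/2$, with $\int|\partial_e\psi|^2\le13d$ for every $e$.*

Suppose that $\mathcal E(X)=\text{const}+\frac12\sum_eb_eX_e$. Measure the commuting momenta $\pi_e=-i\partial_e$ and output $\hat b_e=-2\pi_e/T$.

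The eigenvalues of $S$ are at least $1/\sqrt2$, and $S\,\partial_eS+\partial_eS\,S=i\partial_eX$. Hence $\|\partial_eS\|_F\le1$. Since $\psi$ is real, (15) gives

$$
\mathbb E(\hat b_e-b_e)^2=\frac4{T^2}\int\Big(|\partial_e\psi|^2+\frac{\gamma T}2\psi^2\|\partial_eS\|_F^2\Big)\le\frac{52d}{T^2}+\frac{2\gamma}T. \tag{16}
$$

#### 3. Recovering the coefficients

Suppressing the spin index, a hopping term equals

$$
\tfrac i2\operatorname{Re}h_{ij}\,(c_ic'_j-c'_ic_j)+\tfrac i2\operatorname{Im}h_{ij}\,(c_ic_j+c'_ic'_j).
$$

In the first run, the probe edges are $(c_{i\sigma},c'_{j\sigma})$ and $(c_{i\sigma},c_{j\sigma})$ for $\{i<j\}\in E$, so $d\le2\Delta$. Every site is then maximally mixed, and the on-site terms contribute a constant to $\mathcal E$. The $b_e$ are exactly the real and imaginary parts of the hopping amplitudes.

Three further runs use the probe edges $(c_{i\sigma},c'_{i\sigma})$ for one spin $\sigma$, so $d=1$. The opposite spin is held at a fixed density $\varrho\in\{1/2,3/4\}$, which means a fixed covariance entry $0$ or $1/2$. These runs estimate $\omega_{i\sigma}+\varrho\xi_i$. The choices $(\uparrow,1/2)$, $(\uparrow,3/4)$ and $(\downarrow,1/2)$ determine all on-site parameters through a fixed linear map.

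It remains to make the protocol finite. Clip each estimate to its known range, so that the loss is bounded. The register's state converges in Hilbert–Schmidt norm, and hence in trace norm, as $m\to\infty$. The convergence is uniform over the compact parameter set. A finite $m$ and a finite-dimensional approximation of the register thus change the mean squared errors by an arbitrarily small amount. Encoding each register qubit in two modes makes every operation parity-preserving. Equation (16) now gives the upper bound in Theorem 3. ∎

### F. Learning an interacting Hamiltonian with Gaussian control

We use the ancilla-based routine of Ref. [7], which rests on robust phase estimation [20]. It is a Gaussian protocol that learns a one-site or two-site Hubbard Hamiltonian to error $\varepsilon$ in time $\mathcal O(1/\varepsilon)$. It tolerates a small constant shift in the outcome probabilities of each experiment.

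For part 1 of Theorem 4, partition $E$ into at most $2\Delta-1$ matchings. For each matching, group the sites into matched pairs and singletons. Conjugate short queries by independent random phases, one for the total particle number of each group. In the limit of short queries this removes all hopping between groups, so the routine runs on all groups in parallel. An experiment on one group suffers a noise event with probability $\mathcal O(\gamma/\varepsilon)$, which is tolerable for small $c_0$. The total time is $\mathcal O(\Delta/\varepsilon)$.

Using only singletons learns all on-site parameters in time $\mathcal O(1/\varepsilon)$. For part 2, it therefore remains to learn the hopping amplitudes. We do so in three steps.

1. *Obtain a coarse estimate.* Run part 1 three times with error $\Delta\varepsilon$ and take medians, at cost $\mathcal O(1/\varepsilon)$. Each resulting error exceeds $u$ with probability at most $3(\Delta\varepsilon/u)^4$. The largest error $\delta$ thus has $\mathbb E\delta^3\le C'\varepsilon^3$, with $C'$ depending only on the graph. Choose $\Lambda\ge1$, independent of $\varepsilon$, so that $\mathbb E[4\delta^2\mathbf 1_{\delta>\Lambda\varepsilon}]\le\varepsilon^2$. We will clip the final estimates to within $\Lambda\varepsilon$ of the coarse ones. The event $\delta>\Lambda\varepsilon$ then adds at most $\varepsilon^2$ to each mean squared error, so assume from now on that $\delta\le\Lambda\varepsilon$.

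2. *Rescale the residual.* Treat each spin $\sigma$ separately. Keep the opposite spin empty by resetting it between short queries, and cancel the estimated quadratic part $\hat H_\sigma$ with FLO unitaries. This simulates, to any accuracy, the free Hamiltonian $(H_\sigma-\hat H_\sigma)/(\Lambda\varepsilon)$ with time measured in units of $1/(\Lambda\varepsilon)$. Ancillae play the role of its idle spin. Its parameters lie in $[-1,1]$ and its noise rate is $\kappa/\Lambda$. Theorem 3 gives a general protocol that learns it to error $1/\Lambda$ in physical time $\mathcal O(\sqrt\Delta/\varepsilon)$. The unitaries of this protocol do not depend on $\varepsilon$.

3. *Generate the non-Gaussian gates.* FLO together with the gate $e^{i\pi n_1n_2}$ approximates every parity-preserving unitary [21]. Some number $m'$ of these gates, independent of $\varepsilon$, thus reproduces step 2 to total variation distance $1/(8\Lambda^2)$. Choose a site with $|\hat\xi_i|\ge\xi_*/2$. One exists for small $\varepsilon$ when $\delta\le\Lambda\varepsilon$; if none exists, output the coarse estimate. To apply a gate, park the system's state in ancillae and swap the two target modes into site $i$. Isolate that site with random phases, query for time $\pi/|\hat\xi_i|$, and undo the estimated one-body phases. Each gate takes time at most $2\pi/\xi_*$, and its error tends to zero with $\varepsilon$.

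For small $\varepsilon$, the total variation error is at most $1/(4\Lambda^2)$ and the gates take total time at most $1/\varepsilon$. On the event $\delta\le\Lambda\varepsilon$, clipping bounds the squared error by $4\Lambda^2\varepsilon^2$. Each mean squared error is therefore at most $3\varepsilon^2$. Replacing $\varepsilon$ by $\varepsilon/2$ and halving $c_0$ proves Theorem 4. ∎

## III. Discussion

The optimal time for learning a Hubbard Hamiltonian is $\Theta(\sqrt\Delta/\varepsilon)$. For free fermions on large expanders, no use of ancillae or adaptivity brings linear optics to this optimum. One interacting site does, because the optimal protocol needs a number of non-Gaussian gates that is independent of the target precision. At a fixed noise rate and small $\varepsilon$, Theorems 2 and 3 show a larger gap for free fermions: Gaussian protocols lose a full factor of the average degree.

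The noiseless Gaussian exponent is not determined here, and we conjecture that it equals one. The argument of Section II D cannot be improved by choosing a better graph, since large regular graphs have $\lambda=\Omega(\sqrt\Delta)$. It also needs $N$ to be very large compared with $\Delta$, and gives no separation on the complete graph. Theorem 2 has neither limitation, but it requires both loss and gain.

Our upper bounds count evolution time only. We have not bounded the gates or ancillae used in Theorem 3, or the precision at which part 2 of Theorem 4 takes effect. An efficient version would show whether the native interaction of a fermionic simulator can speed up its own calibration in practice.

## Appendix A: Analysis of the prediction error

We prove Lemma 3. The plan is to approximate $f$ by an entire function, invert the Gaussian blur exactly, and bound the resulting variance using expansion. Unbiased estimation by inverting a Gaussian convolution is classical. A related variance argument underlies the classical simulation of few-query quantum algorithms in Ref. [22].

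### 1. A resolvent formula

Here $\mathcal C=r(1+\tau X/2)(1-\tau X/2)^{-1}$, where $X=x\otimes\Sigma$ and $\Sigma$ is a fixed diagonal sign matrix. Similarly write $Y=y\otimes\Sigma$ and $G=g\otimes\Sigma$. Define

$$
P=\frac2\tau(1+rK)^{-1}(1-rK),\qquad R(x)=(P-X)^{-1},
$$

$$
B_1^{\mathsf T}=\sqrt{4r/\tau}\;K_1(1+rK)^{-1},\qquad B_2=\sqrt{4r/\tau}\;(1+rK)^{-1}K_2.
$$

For $a=(1+rK)b$,

$$
a^{\mathsf T}Pa=\frac2\tau\big(|b|^2-r^2|Kb|^2\big)\ge\frac2\tau\,\frac{1-r}{1+r}|a|^2=\gamma|a|^2.
$$

Since $X$ is antisymmetric, $\|e^{-t(P-X)}\|\le e^{-\gamma t}$ and $\|R(x)\|\le1/\gamma$ for all real $x$.

Substituting

$$
1-K\mathcal C=\frac\tau2(1+rK)(P-X)(1-\tau X/2)^{-1}
$$

into Lemma 2 gives

$$
\Gamma(x)=\text{const}+B_1^{\mathsf T}R(x)B_2, \tag{A1}
$$

$$
W=\frac{(1-\tau X/2)RB_2}{\sqrt{r\tau}},\qquad W'=\frac{(1+\tau X/2)R^{\mathsf T}B_1}{\sqrt{r\tau}}.
$$

The matrices $1\pm\tau X/2$ do not decrease norms, and $r\tau/(1-r^2)\le1/(2\gamma)$. By (6), both $|RB_2e_j|^2$ and $|R^{\mathsf T}B_1e_j|^2$ are at most $\Theta_{jj}/(2\gamma)$.

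Fix $x\in\{\pm\eta\}^E$ and write $w=w(x)$. In the basis (7),

$$
|R(x)^{\mathsf T}B_1e_1|\;|R(x)B_2e_2|\le\frac w{2\gamma}, \tag{A2}
$$

and the same holds with $e_1$ and $e_2$ exchanged. We always extract $f$ as the antisymmetric combination $(\Gamma_{12}-\Gamma_{21})/2$. For any matrix, this combination is invariant under $SO(2)$. The choice of basis therefore affects only our estimates, and not the functions defined below.

We also have $\|X\|\le\Delta\eta\le\Delta\gamma$. With $R_0=R(0)$, the identities $R_0=(1-R_0X)R(x)=R(x)(1-XR_0)$ turn (A2) into

$$
|R_0^{\mathsf T}B_1e_1|\;|R_0B_2e_2|\le\frac{2\Delta^2w}\gamma. \tag{A3}
$$

### 2. Words on an expander

A *word* of length $j$ is a polynomial in $g$ of the form $b^{\mathsf T}GA_1G\cdots A_{j-1}Gb'$. Its *weight* is $|b||b'|\prod_i\|A_i\|$. A sum or integral of words has weight at most the sum or integral of their weights.

**Lemma 5.** *A polynomial formed from words of length $j$, with weight at most $m$, can be written as $\sum t_{e_1\dots e_j}g_{e_1}\cdots g_{e_j}$ with*

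$$
\sum t_{e_1\dots e_j}^2\le m^2\Big(\lambda^j+\frac{j\Delta^j}{\sqrt N}\Big).
$$

*Proof.* By the triangle inequality, it suffices to treat one word with unit vectors and contractions. Absorb the factors $1\otimes\Sigma$ into these.

For $e=\{i<k\}$, let $L_e=(e_ie_k^{\mathsf T}-e_ke_i^{\mathsf T})\otimes1$, and define $\Phi(\rho)=\sum_eL_e\rho L_e^{\mathsf T}$. The sum of squares is $b^{\mathsf T}\rho_jb$, where $\rho_j$ is obtained from $b'b'^{\mathsf T}$ by $j$ applications of $\Phi$, interleaved with conjugations by contractions. These conjugations increase neither the trace nor the Frobenius norm of a positive matrix.

In blocks indexed by vertices,

$$
\Phi(\rho)_{ii}=\sum_{k\sim i}\rho_{kk},\qquad\Phi(\rho)_{ik}=-\mathbf 1_{i\sim k}\,\rho_{ki}\quad(i\ne k).
$$

Thus $\Phi$ has norm at most $1\le\lambda$ on the off-diagonal blocks, and it acts as the adjacency matrix on the diagonal blocks. For $\rho\succeq0$, the component with all diagonal blocks equal has Frobenius norm at most $\operatorname{Tr}\rho/\sqrt N$. Hence

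$$
\|\Phi(\rho)\|_F\le\lambda\|\rho\|_F+\frac{\Delta\operatorname{Tr}\rho}{\sqrt N},\qquad\operatorname{Tr}\Phi(\rho)=\Delta\operatorname{Tr}\rho.
$$

We may replace $\lambda$ by $\min(\lambda,\Delta)$ in the first inequality. Iterating then gives $\|\rho_j\|_F\le\lambda^j+j\Delta^j/\sqrt N$. ∎

### 3. An entire approximation

For real $y$,

$$
R(y)=R_0+R_0YR_0+R_0Y\Big(\int_0^\infty e^{-t(P-Y)}dt\Big)YR_0.
$$

Define $F(y)$ from (A1) in the same way as $f(y)$, but with this integral cut off at $t=\theta$. Then $F$ is entire, grows at most exponentially, and depends only on the history. Let $F_j$ be the part of $F(x+g)$ of degree $j$ in $g$. We claim that

$$
|F(x)-f(x)|\le\frac w2,\qquad\operatorname{weight}(F_j)\le w\,\frac{(4\theta)^j}{j!}\quad(j\ge1). \tag{A4}
$$

By (A2) and the Neumann series of $R(x+g)$, the degree-$j$ part of $f(x+g)$ has weight at most $(w/2)\gamma^{-j}$.

The degree-$j$ Dyson term of $e^{-t(P-X-G)}$ contributes a factor of at most $e^{-\gamma t}t^j/j!$ to a weight. Moreover,

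$$
\int_\theta^\infty e^{-\gamma t}\frac{t^j}{j!}\,dt\le e^{-\gamma\theta/2}(2/\gamma)^{j+1}.
$$

Including the two outer factors $X+G$ and using (A3), the degree-$j$ part of $f-F$ has weight at most

$$
\frac{2\Delta^2w}\gamma\Big(\Delta\gamma+\frac\gamma2\Big)^2e^{-\gamma\theta/2}\Big(\frac2\gamma\Big)^{j+1}\le\frac w2\Big(\frac2\gamma\Big)^j,
$$

because $e^{\gamma\theta/2}=32\Delta^4$. The case $j=0$ is the first claim in (A4). For $1\le j\le\gamma\theta$, the two bounds give

$$
\operatorname{weight}(F_j)\le w(2/\gamma)^j\le w(2\theta/j)^j\le w(2\theta)^j/j!.
$$

For $j>\gamma\theta$, we expand $F$ directly. The weight of $F_j$ is at most the coefficient of $\zeta^j$ in

$$
\frac{2\Delta^2w}\gamma\Big[\zeta+(\Delta\gamma+\zeta)^2\,\frac{e^{\theta\zeta}}\gamma\Big].
$$

Since $\gamma\theta\ge2$, this series is dominated coefficientwise by $4\Delta^4w\,e^{2\theta\zeta}$. Finally, $4\Delta^4\le e^{\gamma\theta/2}\le2^j$. This proves (A4).

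### 4. The estimator

Let $g'$ be an independent copy of $g$, and define the real function $\tilde f(y)=\mathbb E_{g'}F(y+ig')$. Exponential growth justifies expanding term by term in $L^2$:

$$
\tilde f(x+g)=F(x)+\sum_{j\ge1}\mathbb E_{g'}F_j(g+ig').
$$

The summands are Wick polynomials of distinct degrees [23]. They are centered and mutually orthogonal. The $j$th has second moment at most $j!\,\nu^{2j}\sum t_{e_1\dots e_j}^2$ for any tensor $t$ representing $F_j$.

Lemma 5, (A4) and $(4\theta\nu)^2=1/\mu$ now give

$$
\frac{\mathbb E_g(\tilde f(x+g)-f(x))^2}{w^2}\le\frac14+\sum_{j\ge1}\frac{\lambda^j+j\Delta^j/\sqrt N}{\mu^j\,j!}\le\frac14+(e-1)+\frac{e^{2\Delta/\mu}}{\sqrt N}\le3.
$$

The last step uses $\mu\ge4\Delta/\ln N$. If $w=0$, then (A4) shows that the error vanishes.

Let $\hat f$ be $\tilde f$ clipped to the smallest interval containing $f(x')$ for all $x'\in\{\pm\eta\}^E$. Clipping does not increase the error, so the first claim of Lemma 3 holds.

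For the second claim, use

$$
R(x')-R(x)=R(x)\big[(X'-X)+(X'-X)R(x')(X'-X)\big]R(x).
$$

With (A2) and $\|X'-X\|\le2\Delta\gamma$, this gives $|f(x')-f(x)|\le3\Delta^2w$. Since $w\le2(1+zf(x))$,

$$
1+zf(x')\le7\Delta^2\,(1+zf(x)).
$$

This holds for every ordered pair $x,x'$, and $\hat f$ lies between two values of $f$. The second claim follows. ∎

## Appendix B: Momentum spread of the probe wavefunction

We prove Lemma 4. Put $b=d+1$. On real antisymmetric matrices $A$ supported on the probe graph, consider the probability density

$$
\varpi(A)\propto\det(1+iA)^b\,\mathbf 1_{\|A\|<1}.
$$

The spectrum of $iA$ is symmetric, so $\|A\|<1$ is equivalent to $1+iA\succ0$. Since $b\ge2$, the function $\sqrt\varpi$ is Lipschitz.

Fix a vertex $j$ of degree $k\ge1$. Let $a\in\mathbb R^k$ list the entries on its edges, and condition on the submatrix $A'$ that omits $j$. Taking a Schur complement gives

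$$
\det(1+iA)=\det(1+iA')\,(1-a^{\mathsf T}Qa),
$$

where $Q\succ0$ is the real part of $(1+iA')^{-1}$ restricted to the neighbors of $j$.

Conditionally, $Q^{1/2}a$ is rotation invariant, and $u=a^{\mathsf T}Qa$ has the $\mathrm{Beta}(k/2,b+1)$ distribution. Therefore

$$
\mathbb E\big[(1+iA)^{-1}\big]_{jj}=\mathbb E\frac1{1-u}=\frac{b+k/2}b,\qquad\mathbb E\frac u{(1-u)^2}=\frac{(k/2)(b+k/2)}{b(b-1)}. \tag{B1}
$$

For an edge $e=\{j,l\}$, the score is $\partial_e\ln\varpi=\mp2b(Qa)_l/(1-u)$. By rotation invariance and (B1), its conditional second moment is

$$
\frac{2b(b+k/2)}{b-1}\,Q_{ll}.
$$

For a positive matrix, the inverse of a principal submatrix is at most the corresponding submatrix of the inverse. Hence $Q_{ll}\le[(1+iA)^{-1}]_{ll}$. Applying (B1) at vertex $l$,

$$
\mathbb E(\partial_e\ln\varpi)^2\le\frac{2(b+d/2)^2}{b-1}\le13d.
$$

For the normalized function $\psi(X)\propto\sqrt{\varpi(2X)}$, the integral $\int|\partial_e\psi|^2$ equals this expectation. ∎

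## Appendix C: Lower bound for general protocols

We prove the second claim of Theorem 3 by the dimension-counting method of Ref. [24]. A noiseless protocol can simulate the noise to any accuracy, so take $\gamma=0$.

Choose a vertex of degree $\Delta$. Put spin-up hopping amplitudes $\pm4i\varepsilon$, with uniform independent signs, on its edges. Fix all other parameters. The unknown part of $H$ is linear in the signs and has norm $4\varepsilon\sqrt\Delta$.

Defer all measurements and expand the final state in a Dyson series in this unknown part. Put $a=4\varepsilon\sqrt\Delta\,T$ and $k=\lfloor100a\rfloor$. The terms of order above $k$ have total norm at most

$$
\sum_{j>k}\frac{a^j}{j!}\le\sum_{j\ge1}\Big(\frac e{100}\Big)^j<0.03.
$$

The remaining terms form a multilinear polynomial of degree at most $k$ in the signs. Every final state is thus within $0.03$ of one fixed subspace, whose dimension is at most $D=\sum_{j\le k}\binom\Delta j$.

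By the Chebyshev and Markov inequalities, the protocol gets at most a quarter of the signs wrong with probability at least $3/4$. A fixed output is this accurate for a fraction $\varphi\le\min\{1/2,e^{-\Delta/8}\}$ of the sign vectors. For states in a $D$-dimensional subspace, any measurement therefore succeeds with average probability at most $D\varphi$. It follows that

$$
\sqrt{3/4}\le\sqrt{D\varphi}+0.03,\qquad\text{so}\qquad D\ge\tfrac23\max\{2,e^{\Delta/8}\}.
$$

This forces $k\ge1$. Together with $D\le(e\Delta/k)^k$ for $k\le\Delta$, it forces $k\ge c\Delta$. Hence $T\ge c\sqrt\Delta/\varepsilon$, after adjusting $c$. ∎

## References

[1] H.-Y. Huang, Y. Tong, D. Fang and Y. Su, *Learning many-body Hamiltonians with Heisenberg-limited scaling*, arXiv:2210.03030.

[2] A. Dutkiewicz, T. E. O'Brien and T. Schuster, *The advantage of quantum control in many-body Hamiltonian learning*, arXiv:2304.07172.

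[3] A. Bakshi, A. Liu, A. Moitra and E. Tang, *Structure learning of Hamiltonians from real-time evolution*, FOCS 2024.

[4] H.-Y. Hu et al., *Ansatz-free Hamiltonian learning with Heisenberg-limited scaling*, arXiv:2502.11900.

[5] H. Li, Y. Tong, H. Ni, T. Gefen and L. Ying, *Heisenberg-limited Hamiltonian learning for interacting bosons*, arXiv:2307.04690.

[6] H. Ni, H. Li and L. Ying, *Quantum Hamiltonian learning for the Fermi-Hubbard model*, arXiv:2312.17390.

[7] A. Mirani and P. Hayden, *Learning interacting fermionic Hamiltonians at the Heisenberg limit*, arXiv:2403.00069.

[8] A. Christensen and A. Zhao, *Learning fermionic linear optics with Heisenberg scaling and physical operations*, arXiv:2602.05058.

[9] N. Kura and M. Ueda, *Finite-error metrological bounds on the multi-parameter Hamiltonian estimation*, arXiv:1708.09556.

[10] Z. Chen, J. Li and J. Slote, *Lower bounds for learning Hamiltonians from time evolution*, arXiv:2509.20665.

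[11] E. He, Z. Li, N. Scully, S. Zhou and Y. Yang, *Optimal classical shadow estimation of unitary channels at Heisenberg limit*, arXiv:2606.13638.

[12] R. Rubin, *Entangled measurements are necessary for optimal tomography of mixed fermionic Gaussian states and of bosonic Gaussian states near the vacuum*, arXiv:2609.23189. See also arXiv:2611.13428.

[13] S. Chen, M. Fanizza, F. Girardi, L. Lami, F. A. Mele, M. Walter and F. Witteveen, *Optimal tomography of bosonic and fermionic Gaussian states*, arXiv:2607.11847.

[14] S. Chen, W. Gong, Q. Ye and Z. Zhang, *The log log jam in Gaussian state tomography*, arXiv:2607.12983.

[15] R. D. Gill and S. Massar, *State estimation for large ensembles*, Phys. Rev. A **61**, 042312 (2000).

[16] J. Friedman, *A proof of Alon's second eigenvalue conjecture and related problems*, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

[17] S. Bravyi, *Lagrangian representation for fermionic linear optics*, Quantum Inf. Comput. **5**, 216 (2005).

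[18] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli **1**, 59 (1995).

[19] S. P. Jordan, *Fast quantum algorithm for numerical gradient estimation*, Phys. Rev. Lett. **95**, 050501 (2005).

[20] S. Kimmel, G. H. Low and T. J. Yoder, *Robust calibration of a universal single-qubit gate set via robust phase estimation*, Phys. Rev. A **92**, 062315 (2015).

[21] S. Bravyi and A. Kitaev, *Fermionic quantum computation*, Ann. Phys. **298**, 210 (2002).

[22] S. Aaronson and A. Ambainis, *Forrelation: a problem that optimally separates quantum from classical computing*, STOC 2015.

[23] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).

[24] E. Farhi, J. Goldstone, S. Gutmann and M. Sipser, *Bound on the number of functions that can be distinguished with k quantum queries*, Phys. Rev. A **60**, 4331 (1999).
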